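\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\W}{\mathsf W_2}
\newcommand{\Pn}{P^{\mathrm{in}}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calL}{\mathcal L}

\begin{document}
\title{Mk-means: Clustering from Marginals of Order $k^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many models can be trained inside a database from aggregates that involve a few attributes at a time. In contrast, the Rk-means algorithm obtains its constant approximation for $k$-means from an aggregate over all attributes at once. This paper determines, up to logarithmic factors, how many attributes have to be seen together. We prove that if two distributions have the same marginals of order $O(k^{1/4}\log^7 k)$, then their squared Wasserstein distance is at most a constant times the sum of their optimal $k$-means costs. These marginals therefore determine a constant-factor clustering, including the cluster weights, with no assumption on the dimension, the number of tuples or the separation of the clusters. The exponent is optimal: every method that sees only marginals of order $t$ has approximation ratio $\Omega(\sqrt k/t^2)$. Estimating the optimal cost within a constant requires order $\Omega(\sqrt k)$, so a good clustering can be found from marginals that do not reveal its cost. The results concern information, not running time.
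\end{abstract}

\maketitle

\section{Introduction}

A data matrix defined by a relational query can be far larger than the database that defines it. In-database learning avoids building the matrix by computing a batch of aggregates and fitting the model to them. For linear and polynomial regression, each aggregate involves a bounded number of attributes~\cite{sparse}.

As an example, suppose that a view {\tt X} joins the sales, store and product tables of a retailer, and consider the query
\begin{verbatim}
    SELECT city, category, promotion, COUNT(*) FROM X
    GROUP BY city, category, promotion;
\end{verbatim}
Its result is a \emph{marginal of order three} of the data matrix. An analyst who holds all marginals of order two can fit any linear regression on the columns of {\tt X}. Which order does she need to cluster its rows?

This question comes from the work of Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich~\cite{rk}. They identify learning about a joint distribution from its marginals as the basic challenge behind relational learning, and they observe that the $k$-means objective does not decompose over marginals. Their Rk-means algorithm clusters each attribute separately and forms the grid of the resulting centroids. To weight the grid, however, it returns to the database and groups by \emph{all} attributes. It outputs a measure with $k$ atoms whose squared Wasserstein distance to the data is within a constant factor of the optimal $k$-means cost $\opt_k$.

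The aim of this paper is to find the smallest order of marginals from which that guarantee can be obtained. The answer is $k^{1/4}$, up to logarithmic factors.

First, we prove that any two distributions $P,Q$ with equal marginals of order $O(k^{1/4}\log^7 k)$ satisfy
\[
\W^2(P,Q)\le C\bigl(\opt_k(P)+\opt_k(Q)\bigr)
\]
for an absolute constant $C$ (Theorem~\ref{thm:stable}). It follows that a simple rule, which we call Mk-means or marginal $k$-means, is a constant-factor approximation (Theorem~\ref{thm:main}). Attributes may be continuous, categorical, or valued in any metric space. Second, no rule based on marginals of order $t$ has ratio better than $\Omega(\sqrt k/t^2)$, even for binary data (Theorem~\ref{thm:lower}). Finally, two closely related tasks need order about $\sqrt k$ or more: estimating $\opt_k$ within a constant, and approximating Euclidean $k$-median. In particular, the upper bound cannot be proved by approximating the objective with a decomposable one. We decompose the dual potentials of optimal transport instead.

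\section{Background and related work}

\subsection{Background on marginals and low-order functions}\label{sec:background}

There are $m$ attributes, and attribute $j$ takes values in a metric space $(\Omega_j,\rho_j)$. Tuples lie in $\Omega=\Omega_1\times\dots\times\Omega_m$. We abbreviate $\rho_j(x_j,y_j)$ to $\rho_j(x,y)$ and put
\[
d(x,y)^2=\sum_{j=1}^m\rho_j(x,y)^2 .
\]
Euclidean domains give the usual $k$-means geometry, with a one-hot encoded variable counting as one attribute. The square root of a metric is a metric, so $d^2$ may also be the $\ell_1$ or the Hamming distance. All measures in this paper have finite support.

\begin{defn}
We write $P\equiv_t Q$ if $P$ and $Q$ have the same marginal on every set of at most $t$ attributes. A function on $\Omega$ has \emph{order} $t$ if it is a sum of functions that each depend on at most $t$ attributes.
\end{defn}

If $P\equiv_tQ$ and $f$ has order $t$, then $\E_Pf=\E_Qf$. Orders add under multiplication.

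It is convenient to describe functions by random procedures. A \emph{procedure of order $t$} has finitely many outcomes, and the probability of each outcome is a function of order $t$ of the input $x\in\Omega$. A random choice that ignores $x$ has order zero. For finite $\Omega$, reading one attribute has order one. When procedures are run in sequence with fresh randomness, each chosen according to the earlier outcomes, their orders add. This is because the probability of a transcript is a product.

\subsection{Clustering relational data}

A grid construction like that of~\cite{rk} was used for data with distributed dimensions in~\cite{ding}. Later work gave a polynomial-time constant approximation on acyclic joins~\cite{mpsw}, and then better ratios and running times~\cite{es1,es2}. These algorithms count or sample join results inside boxes or balls that constrain every attribute. They do not address what lower-order marginals determine.

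\subsection{Other related work}

Kahle~\cite{kahle} showed that marginals of order $t$ determine a distribution with fewer than $2^t$ atoms exactly. Our results concern distributions with arbitrarily many atoms, such as populations or the outputs of long joins. Explainable clustering~\cite{dfmr} and sublinear nearest neighbor search~\cite{herold} assign a point to one of $k$ centroids by reading about $k$ coordinates, and in general this many are needed. That route leads to marginals of order about $k$. We know of no published constant-factor guarantee from marginals of order $o(k)$.

The form of our guarantee, and the rule that attains it, follow instance-optimal decoding in compressed sensing~\cite{cdd}. Clusterings have also been recovered from specially designed linear measurements~\cite{ip,gbkt}, which involve all coordinates.

Several of our tools are borrowed. Lemma~\ref{lem:amp} is a polynomial form of Grover search; see~\cite{ns,bbcmw}. Lemma~\ref{lem:near} combines the sampled comparisons of~\cite{herold} with random pivoting as in~\cite{dh,afjos}. The updates in Lemma~\ref{lem:anchor} follow the weighted majority algorithm~\cite{lw}; majority guesses are combined with Grover search in quantum oracle identification~\cite{kothari}. Lemma~\ref{lem:interp} is a version of partial identification~\cite{wy}, and Lemma~\ref{lem:dual} adapts \v{S}palek's dual polynomial for OR~\cite{spalek}.

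\section{Mk-means, marginals and optimal transport}\label{sec:ot}

For a probability measure $P$ and a finite set $Z\subseteq\Omega$, let $L(P,Z)=\E_P\,d(x,Z)^2$ and $\opt_k(P)=\inf_{|Z|\le k}L(P,Z)$. The squared Wasserstein distance $\W^2(P,Q)$ is the minimum of $\E\,d(x,y)^2$ over couplings of $P$ and $Q$. As recalled in~\cite{rk}, $\opt_k(P)$ is also the infimum of $\W^2(M,P)$ over measures $M$ with at most $k$ atoms, and $L(P,\operatorname{supp}M)\le\W^2(M,P)$.

Algorithm~\ref{alg} selects, among the distributions that could have produced the given marginals, one that clusters best. These distributions form a polytope, since they are supported on the product of the one-attribute supports. The minima exist for finite or Euclidean domains. In other domains it suffices to minimize within a factor of two.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE {\bf Input:} the marginals of order $t$ of a distribution $\Pn$, and an integer $k$
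\STATE $P\gets$ a minimizer of $\opt_k(P)$ subject to $P\equiv_t\Pn$
\STATE $M\gets$ a minimizer of $\W^2(M,P)$ among measures with at most $k$ atoms
\STATE {\bf Output:} the atoms of $M$ as centroids, and their masses as cluster weights
\end{algorithmic}
\caption{{\bf Mk-means}: $k$-means from marginals}\label{alg}
\end{algorithm}

\paragraph{\bf Approximation analysis.}
The analysis rests on the following extension property, which is proved in Section~\ref{sec:ext}.

\begin{prop}\label{prop:ext}
There is an absolute constant $C_1\ge1$ with the following property. Let $\Omega$ be finite, let $n\ge2$, and let $Z\subseteq\Omega$ be a nonempty set of at most $n$ points. Suppose that $g:Z\to\R$ satisfies
\begin{equation}\label{eq:holder}
|g(c)-g(c')|\le d(c,c')^2\qquad\text{for all }c,c'\in Z.
\end{equation}
Then some function $f$ of order $O(n^{1/4}\log^7n)$ satisfies
\[
|f(x)-g(c)|\le C_1\,d(x,c)^2\qquad\text{for all }x\in\Omega,\ c\in Z.
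\]
\end{prop}

Dual potentials of optimal transport need not satisfy~\eqref{eq:holder}. However, they can be steep only where there is a gap between them, and the gap lets us discard nearby points.

\begin{lmm}\label{lem:sandwich}
Let $\Omega,Z,n$ be as above, and let $\phi,\psi:Z\to\R$ satisfy $\psi(b)-\phi(a)\le d(a,b)^2$ for all $a,b\in Z$. For an absolute constant $C_2$, some $f$ of order $O(n^{1/4}\log^7n)$ satisfies
\[
\psi(c)-C_2\,d(x,c)^2\le f(x)\le\phi(c)+C_2\,d(x,c)^2\qquad\text{for all }x\in\Omega,\ c\in Z.
\]
\end{lmm}
\begin{proof}
For $c\in Z$ define
\[
U(c)=\min_{a\in Z}\,[\phi(a)+4d(c,a)^2]\le\phi(c),\qquad
V(c)=\max_{b\in Z}\,[\psi(b)-4d(c,b)^2]\ge\psi(c).
\]
If $a,b$ attain these extrema, then
\[
U(c)-V(c)\ge4d(c,a)^2+4d(c,b)^2-d(a,b)^2\ge2d(c,a)^2+2d(c,b)^2 .
\]
So $s(c)=\sqrt{U(c)-V(c)}$ is well defined and is at least $d(c,a)$ and $d(c,b)$. Let $c'\in Z$ and $r=d(c,c')$. Using the same $a,b$ at $c'$ gives $U(c')\le U(c)+8s(c)r+4r^2$ and $V(c')\ge V(c)-8s(c)r-4r^2$. By symmetry in $c$ and $c'$, the midpoint $g=(U+V)/2$ satisfies
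\begin{equation}\label{eq:slope}
|g(c)-g(c')|\le8\max\{s(c),s(c')\}\,r+4r^2 .
\end{equation}

Put $\eta=1/(72C_1)$. Scan $Z$ in nondecreasing order of $s$, and keep $c$ unless a point already kept lies within distance $\eta s(c)$ of it. Two kept points are at distance more than $\eta\max\{s(c),s(c')\}$. By~\eqref{eq:slope}, the function $\eta g/12$ satisfies~\eqref{eq:holder} on the kept points. Proposition~\ref{prop:ext} gives $f$ with $|f(x)-g(\bar c)|\le(12C_1/\eta)\,d(x,\bar c)^2$ for every kept $\bar c$.

Every $c\in Z$ has a kept $\bar c$ with $s(\bar c)\le s(c)$ and $d(c,\bar c)\le\eta s(c)$. Then $|g(c)-g(\bar c)|\le12\eta s(c)^2$ by~\eqref{eq:slope}, and hence
\[
|f(x)-g(c)|\le\frac{24C_1}{\eta}\bigl(d(x,c)^2+\eta^2s(c)^2\bigr)+12\eta s(c)^2
\le\frac{24C_1}{\eta}\,d(x,c)^2+\frac{s(c)^2}2 .
\]
Since $g+s^2/2=U$ and $g-s^2/2=V$, the lemma holds with $C_2=24C_1/\eta$.
\end{proof}

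\begin{thm}\label{thm:stable}
There are an absolute constant $C$ and a function $t_0(k)=O(k^{1/4}\log^7(2k))$ such that, if $P\equiv_{t_0(k)}Q$, then
\[
\W^2(P,Q)\le C\bigl(\opt_k(P)+\opt_k(Q)\bigr).
\]
\end{thm}
\begin{proof}
Let $Z$ be the union of any two sets of at most $k$ centroids, and let $n=2k$. Restrict each $\Omega_j$ to the finitely many values that occur in $P$, $Q$ or $Z$. Let $\pi$ map each point to a nearest point of $Z$, and let $P',Q'$ be the images of $P,Q$ under $\pi$. By linear programming duality there are $\phi,\psi$ as in Lemma~\ref{lem:sandwich} with $\W^2(P',Q')=\E_{Q'}\psi-\E_{P'}\phi$. Apply the lemma with $c=\pi(x)$, and let $t_0(k)$ be its bound on the order. Then
\begin{equation}\label{eq:dual}
\W^2(P',Q')\le\E_Qf-\E_Pf+C_2\bigl(L(P,Z)+L(Q,Z)\bigr),
\end{equation}
and $\E_Qf=\E_Pf$. We also have $\W^2(P,P')\le L(P,Z)$ and $\W^2(Q,Q')\le L(Q,Z)$. The triangle inequality gives $\W^2(P,Q)\le3(C_2+1)(L(P,Z)+L(Q,Z))$. Finally, let the two centroid sets approach the optimum for $P$ and for $Q$, respectively.
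\end{proof}

The guarantee for Algorithm~\ref{alg} now follows.

\begin{thm}\label{thm:main}
There is an absolute constant $\alpha$ such that, for $t\ge t_0(k)$, the output $M$ of Mk-means satisfies
\[
L(\Pn,\operatorname{supp}M)\le\W^2(M,\Pn)\le\alpha\cdot\opt_k(\Pn).
\]
\end{thm}
\begin{proof}
The measure $\Pn$ is feasible in line 2, so $\opt_k(P)\le\opt_k(\Pn)$. By Theorem~\ref{thm:stable},
\[
\W(M,\Pn)\le\W(M,P)+\W(P,\Pn)\le(1+\sqrt{2C})\sqrt{\opt_k(\Pn)}.\qedhere
\]
\end{proof}

\paragraph{\bf Constrained clustering.}
Because the weights are recovered too, $M$ can take the place of the grid coreset of~\cite{rk}. Let $\mathcal M$ be any family of measures with at most $k$ atoms, for instance those with equal cluster weights. Suppose that $M'$ minimizes $\W^2(\cdot,M)$ over $\mathcal M$ within a factor $\gamma$. For every $M^*\in\mathcal M$, the triangle inequality argument of~\cite{rk} gives
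\[
\W(M',\Pn)\le\sqrt\gamma\,\W(M^*,\Pn)+(1+\sqrt\gamma)\,\W(M,\Pn)
\le(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma})\,\W(M^*,\Pn).
\]

\section{Leveraging the structure of squared distances}\label{sec:ext}

We now prove Proposition~\ref{prop:ext}. A natural attempt is to find a point $\sigma\in Z$ close to $x$ and to set $f(x)=\E\,g(\sigma)$. This needs order $\Omega(\sqrt n)$. Indeed, when $Z$ consists of the origin and the unit vectors $e_j$ of a Boolean cube, such a procedure must solve the promise version of OR~\cite{ns}.

For that very set $Z$, however, the function $g(0)+\sum_jx_j(g(e_j)-g(0))$ is a valid extension of order one. The sum acts like a free sample from the attributes on which $x$ differs from the origin. Its total weight is not one, but it grows only like the squared distance, and the proposition allows such growth.

The general construction has three steps. At order about $n^{1/4}$ we find an \emph{anchor} $o$, which plays the role of the origin. A free sample from the attributes on which $x$ differs from $o$ then leaves about $\sqrt n$ candidates in $Z$. We search these candidates at order about $n^{1/4}$. Throughout this section $\Omega$ is finite and $0<\delta<1/2$.

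\subsection{Searching a list}

\begin{lmm}\label{lem:amp}
Let $G_i\ge0$ be finitely many functions of order $w$ with $G=\sum_iG_i\le\Lambda$ on $\Omega$, where $\Lambda\ge1$. There is a procedure of order $O(w\sqrt\Lambda)$ that either fails or returns an index. It succeeds with probability between $0.99\,G/(1+G)$ and $G/(1+G)$. Given success, it returns $i$ with probability $G_i/G$.
\end{lmm}
\begin{proof}
Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil7\sqrt\Lambda\,\rceil$, and let $p(y)=T_\ell(1-2y/\Lambda)/T_\ell(1+2/\Lambda)$. The denominator is at least $\frac12(1+2/\sqrt\Lambda)^\ell\ge3^7/2>1000$, so $|p|\le0.001$ on $[0,\Lambda]$. Since $p(-1)=1$,
\[
q(y)=\frac{1-p(y)}{1.001\,(1+y)}
\]
is a polynomial, and $0.99\le(1+y)q(y)\le1$ on $[0,\Lambda]$. Return $i$ with probability $G_i\,q(G)$.
\end{proof}

\begin{lmm}\label{lem:near}
For every nonempty $S\subseteq Z$ there is a procedure of order $O(\sqrt{|S|}\log^3(n/\delta))$ with outcome $\sigma\in S$ such that, for each $x$, we have $d(x,\sigma)\le2d(x,S)$ with probability at least $1-\delta$.
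\end{lmm}
\begin{proof}
For a pair $a\ne b$ in $S$, draw $j$ with probability $p_j=\rho_j(a,b)^2/d(a,b)^2$, and let $Y=(\rho_j(x,a)^2-\rho_j(x,b)^2)/p_j$. Then $\E Y=d(x,a)^2-d(x,b)^2$. Since $|\rho_j(x,a)-\rho_j(x,b)|\le\rho_j(a,b)$,
\[
\E Y^2\le d(a,b)^2\sum_j\bigl(\rho_j(x,a)+\rho_j(x,b)\bigr)^2\le\bigl(d(x,a)+d(x,b)\bigr)^4 .
\]
Take a median of means over $w=O(\log(n/\delta))$ draws for each unordered pair. With probability at least $1-\delta/2$, every pair has error at most $(d(x,a)+d(x,b))^2/6$. Say that the point estimated to be closer \emph{beats} the other, with a fixed rule for ties. On the event just described, if $a$ beats $b$ then $d(x,a)\le\frac75d(x,b)$.

Fix the draws. We now have a tournament on $S$ in which each edge depends on at most $w$ attributes of $x$. Start with an arbitrary point as a pivot, and call a point \emph{live} if it beats all pivots chosen so far. In each of $T$ rounds, apply Lemma~\ref{lem:amp} to the indicators of being live, with $\Lambda=|S|$. If it succeeds, its outcome becomes a new pivot. The total order is $O(wT^2\sqrt{|S|})$.

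If some point is live, the round succeeds with probability at least $0.49$ and then returns a uniformly random live point. On average, fewer than half of the live points beat such a point. The expected number of live points therefore shrinks by a factor $0.76$ in each round. For $T=O(\log(n/\delta))$, none remains with probability at least $1-\delta/2$. In that case a nearest point of $S$ is a pivot or is beaten by a pivot. The last pivot $\sigma$ beats all the earlier ones, so $d(x,\sigma)\le(7/5)^2d(x,S)\le2d(x,S)$.
\end{proof}

\subsection{Anchors with short lists}

We next cap the contribution of each attribute to the distance. The caps have a small sum, so the capped distance can be tested at low order. At the same time, few relevant points of $Z$ exceed any one cap.

\begin{lmm}\label{lem:caps}
For every $o\in\Omega$ and $R>0$ there are $\lambda_1,\dots,\lambda_m\ge0$ with $\sum_j\lambda_j\le\sqrt n\,R^2$ and the following property. Define $\tau(x,y)^2=\sum_j\min\{\rho_j(x,y)^2,\lambda_j\}$. Then each of the sets
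\[
\calL_j(o,R)=\{c\in Z:\ \tau(c,o)<R,\ \rho_j(c,o)^2>\lambda_j\}
\]
has at most $\sqrt n$ elements.
\end{lmm}
\begin{proof}
Choose $\lambda\ge0$ to maximize
\[
\sum_{c\in Z}\min\{\tau(c,o)^2,R^2\}-\sqrt n\sum_j\lambda_j .
\]
This continuous function is zero at $\lambda=0$ and negative when $\sum_j\lambda_j>\sqrt nR^2$. So a maximizer exists and obeys the stated bound. Increasing $\lambda_j$ by a small $\varepsilon>0$ changes the function by $(|\calL_j(o,R)|-\sqrt n)\varepsilon$, which cannot be positive.
\end{proof}

Fix such caps for each pair $(o,R)$. Each resulting $\tau$ is a pseudometric with $\tau\le d$.

Call $\Omega$ \emph{discrete} if all nonzero values of all $\rho_j$ are at least $1$ and the diameter of $\Omega$ is at most $\Delta=n^{27}$. We assume this until Section~\ref{sec:general}. The \emph{scales} are $1,2,4,\dots,R_{\max}$, where $R_{\max}$ is the least power of two that is at least $4\Delta$. Let $\calL_j(o)$ be the union of $\calL_j(o,R)$ over all scales $R$. It has $O(\sqrt n\log n)$ elements.

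\begin{lmm}\label{lem:anchor}
There is a procedure of order $O(n^{1/4}\log n\log^2(n/\delta))$ with outcome $o\in\Omega$ such that, for each $x\in\Omega$ and $c\in Z$, with probability at least $1-\delta$,
\begin{equation}\label{eq:anchor}
\sum_{j:\,c\notin\calL_j(o)}\rho_j(c,o)^2\le\bigl(96\,d(x,c)\bigr)^2 .
\end{equation}
\end{lmm}
\begin{proof}
Fix $x$ and $c$ for the analysis, and put $r=d(x,c)$. Let $T=O(\log(n/\delta))$ satisfy $0.91^Tn\le\delta/2$.

\emph{Scoring an anchor.} For a point $o$ and a scale $R$, take the caps of $(o,R)$ and apply Lemma~\ref{lem:amp} to
\[
G_j=16\min\{\rho_j(x,o)^2,\lambda_j\}/R^2,\qquad G=16\,\tau(x,o)^2/R^2\le16\sqrt n .
\]
Call this a \emph{trial}. It has order $O(n^{1/4})$. It succeeds with probability at most $1/2$ if $\tau(x,o)\le R/4$, and at least $0.79$ if $\tau(x,o)\ge R/2$. Run $O(\log(n/\delta))$ trials at every scale, and \emph{flag} a scale if more than $65\%$ of its trials succeed. With probability at least $1-\delta/(2T)$ the flags are \emph{correct}: flagged scales have $\tau(x,o)>R/4$, and the others have $\tau(x,o)<R/2$. The \emph{score} of $o$ is the largest flagged scale, or $0$ if there is none.

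We claim that correct flags and a score of at most $48r$ imply~\eqref{eq:anchor}. Let $R$ be the least scale that exceeds the score and is at least $2r$. It exists because $R_{\max}$ is not flagged. Since $R$ is not flagged, $\tau(c,o)<r+R/2\le R$ at this scale. Hence every $j$ with $c\notin\calL_j(o)$ has $\rho_j(c,o)^2\le\lambda_j$, and the left side of~\eqref{eq:anchor} is at most $\tau(c,o)^2<R^2$. If $R=1$, the left side is zero by discreteness. Otherwise the minimality of $R$ gives $R\le96r$. This proves the claim.

\emph{Finding an anchor of low score.} Give every point of $Z$ weight one, and repeat the following $T$ times.
\begin{enumerate}
\item For each $j$, let $o_j$ be the center of a smallest closed ball of $\Omega_j$ that contains more than half of the weight of the values $c'_j$, $c'\in Z$.
\item Compute the score of $o=(o_1,\dots,o_m)$. If it is positive, run one more trial at the scale equal to the score.
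\item If that trial returns $j$, read $x_j$ and double the weight of every $c'\in Z$ with $\rho_j(c',x)\le\rho_j(x,o)/3$.
\end{enumerate}
Output the anchor that received the least score. The order is as stated.

Step (3) doubles at most half of the total weight. To see this, note that $\rho=\rho_j(x,o)$ is positive. If the ball of radius $\rho/3$ around $x_j$ held more than half of the weight, then by step (1) so would the ball of radius $\rho/3$ around $o_j$. But these two balls are disjoint.

Call a round \emph{high} if its flags are correct and its score exceeds $48r$. At the scale $R$ of the extra trial in such a round, $\tau(x,o)>R/4>12r$. The trial therefore succeeds with probability at least $0.49$. Given success, the weight of $c$ is doubled unless $\rho_j(x,o)<3\rho_j(x,c)$. This exception has conditional probability at most $9r^2/\tau(x,o)^2\le1/16$.

Let $\Phi$ be the total weight divided by the weight of $c$. Then $\Phi\ge1$ always, and $\Phi\le n$ at the start. Conditioned on the past and on the flags, a high round multiplies $\Phi$ in expectation by at most
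\[
0.51+0.49\Bigl(\frac{15}{16}\cdot\frac34+\frac1{16}\cdot\frac32\Bigr)<0.91 .
\]
So all $T$ rounds are high with probability at most $0.91^Tn\le\delta/2$. With probability at least $1-\delta$, all flags are correct and some round has score at most $48r$. The claim then applies to the output.
\end{proof}

\subsection{Extension in a discrete space}

Fix an anchor $o$, and let $g(o)$ denote the value of $g$ at a point of $Z$ nearest to $o$. By~\eqref{eq:holder}, $|g(c)-g(o)|\le4d(c,o)^2$ for $c\in Z$. The free sample gives attribute $j$ the weight $\rho_j(x,o)^2$, and these weights sum to $d(x,o)^2$. We cannot divide by this sum at low order. Once a candidate $c$ is known, a first-order approximation of the reciprocal is enough. For $c\in Z$ with $c\ne o$, define
\[
N_c(x)=\frac{\sum_j\min\{\rho_j(x,o)^2,\,4\rho_j(c,o)^2\}}{d(c,o)^2},\qquad
H_c(x)=\frac{g(c)-g(o)}{d(c,o)^2}\,\bigl(2-N_c(x)\bigr).
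\]
For $c=o$ put $H_c=0$. Each $H_c$ has order one. Also $|H_c|\le8$, because $0\le N_c\le4$.

\begin{lmm}\label{lem:second}
For all $x\in\Omega$ and $c\in Z$, we have $\bigl|g(o)+d(x,o)^2H_c(x)-g(c)\bigr|\le64\,d(x,c)^2$.
\end{lmm}
\begin{proof}
Write $u=d(x,o)$, $v=d(c,o)$ and $r=d(x,c)$, so that $|u-v|\le r$. If $r\ge v$, the left side is at most $8u^2+4v^2\le36r^2$. Suppose that $r<v$, so $u<2v$. Put $\xi=u^2-v^2N_c(x)$. Attribute $j$ contributes to $\xi$ only if $\rho_j(x,o)>2\rho_j(c,o)$, and then $\rho_j(x,o)<2\rho_j(x,c)$. Hence $0\le\xi\le4r^2$. The left side is at most
\[
4\,\bigl|u^2(2-N_c(x))-v^2\bigr|=4\,\Bigl|\frac{\xi u^2}{v^2}-\frac{(u-v)^2(u+v)^2}{v^2}\Bigr| .
\]
The two fractions lie in $[0,16r^2]$ and $[0,9r^2]$, respectively.
\end{proof}

The failure probability $\delta$ will leave a small additive error. We remove it by exact interpolation.

\begin{lmm}\label{lem:interp}
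Let $z=|Z|$. There are functions $\chi_c$, $c\in Z$, of order at most $\log_2z$ such that $\chi_c(c)=1$, $\chi_c=0$ on $Z\setminus\{c\}$, and $|\chi_c|\le z^{\log_2z}$ on $\Omega$.
\end{lmm}
\begin{proof}
We use induction on $z$, with $\chi_c=1$ for $z=1$. Suppose that, for some $j$, the set $Z'=\{c'\in Z:c'_j=c_j\}$ has at most $z/2$ points. Then let $\chi_c$ be the indicator of $x_j=c_j$ times the function for $c$ in $Z'$. It is bounded by $z^{\log_2z-1}$. Two distinct points differ in some attribute, so at most one point of $Z$ is not covered by this case. For that point, take one minus the sum of the other functions.
\end{proof}

\begin{lmm}\label{lem:discrete}
Proposition~\ref{prop:ext} holds for discrete $\Omega$, with an absolute constant $C_0$ in place of $C_1$.
\end{lmm}
\begin{proof}
Put $\delta=1/(50\Delta^2n^{1+\log_2n})$, so that $\log(n/\delta)=O(\log^2n)$. Given $o$, let $\sigma_j$ be the outcome of Lemma~\ref{lem:near} for the list $\calL_j(o)$. Define
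\[
F_o(x)=g(o)+\sum_j\rho_j(x,o)^2\;\E\,H_{\sigma_j}(x),\qquad F(x)=\E\,F_o(x).
\]
An empty list contributes zero, and the last expectation is over the anchor of Lemma~\ref{lem:anchor}. Finding the anchor has order $O(n^{1/4}\log^5n)$. Each term of $F_o$ involves one search, of order $O(n^{1/4}\log^{6.5}n)$. So $F$ has order $O(n^{1/4}\log^7n)$.

Fix $x\in\Omega$ and $c\in Z$, and let $r=d(x,c)$. Suppose that $o$ satisfies~\eqref{eq:anchor}. By Lemma~\ref{lem:second}, the quantity $g(o)+\sum_j\rho_j(x,o)^2H_c(x)$ is within $64r^2$ of $g(c)$. We compare $F_o(x)$ with it term by term.

The attributes with $c\notin\calL_j(o)$ have total weight $\sum\rho_j(x,o)^2\le(97r)^2$, by~\eqref{eq:anchor} and the triangle inequality. They contribute at most $16(97r)^2$ to the difference.

If $c\in\calL_j(o)$, then $d(x,\sigma_j)\le2r$ with probability at least $1-\delta$. In that event $|g(\sigma_j)-g(c)|\le9r^2$, and two applications of Lemma~\ref{lem:second} give
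\[
d(x,o)^2\,|H_{\sigma_j}(x)-H_c(x)|\le(256+9+64)\,r^2=329\,r^2 .
\]
The weights sum to $d(x,o)^2\le\Delta^2$, so these attributes contribute at most $329r^2+16\delta\Delta^2$.

For an anchor that violates~\eqref{eq:anchor}, we still have $|F_o(x)-g(c)|\le9\Delta^2$. Altogether,
\begin{equation}\label{eq:approx}
|F(x)-g(c)|\le2\cdot10^5\,d(x,c)^2+25\delta\Delta^2 .
\end{equation}
Now let $f=F+\sum_{c\in Z}(g(c)-F(c))\chi_c$. Then $f=g$ on $Z$. By~\eqref{eq:approx} at $x=c$ and the choice of $\delta$, we have $|f-F|\le1/2$ everywhere. If $x\ne c$ then $d(x,c)\ge1$, so $|f(x)-g(c)|\le(2\cdot10^5+1)\,d(x,c)^2$.
\end{proof}

\subsection{Arbitrary scales and dimensions}\label{sec:general}

We first split $g$ into bands of scales. The bands are so wide that any given distance matters to only a few of them, and only a constant factor is lost.

\begin{lmm}\label{lem:bands}
Proposition~\ref{prop:ext} holds with constant $40C_0$ whenever $m\le2n^4$.
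\end{lmm}
\begin{proof}
Let $B=4nm$ and $\theta_i=B^i$ for $i\in\mathbb Z$. Consider the complete graph on $\Omega_j$. Give an edge $\{a,a'\}$ length zero if $\rho_j(a,a')\le\theta_i$ and one of its endpoints lies in $\{c_j:c\in Z\}$. Otherwise give it length $\max\{\rho_j(a,a'),\theta_i\}$. Let $\rho_{j,i}$ be the shortest-path distance, truncated at $\theta_{i+3}$, and let $d_i^2=\sum_j\rho_{j,i}^2$. If we identify values at distance zero and divide all distances by $\theta_i$, we obtain a discrete space, because $B^3\sqrt m\le n^{27}$.

For $c\in Z$ we have $\rho_{j,i}(x,c)\le\min\{\rho_j(x,c),\theta_{i+3}\}$, and $\rho_{j,i}(x,c)=0$ if $\rho_j(x,c)\le\theta_i$. Among the indices $i$ with $\theta_i<\rho_j(x,c)$, use the first bound in the minimum for the three largest, and sum a geometric series for the others. This gives
\begin{equation}\label{eq:sum}
\sum_id_i(x,c)^2\le5\,d(x,c)^2 .
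\end{equation}
A simple path has at most $2n$ edges of length zero, so $\rho_{j,i}\ge\min\{\rho_j-2n\theta_i,\theta_{i+3}\}$. Since $2n\sqrt m\,\theta_i\le\theta_{i+1}/2$, it follows that
\begin{equation}\label{eq:keep}
d_i(c,c')\ge\min\{d(c,c')/2,\ \theta_{i+3}\}\qquad\text{whenever }d(c,c')>\theta_{i+1}.
\end{equation}

Next consider the complete graph on $Z$. Give $\{c,c'\}$ length zero if $d(c,c')\le\theta_{i+1}$, and length $d(c,c')^2$ otherwise. Let $D_i$ be the shortest-path distance, and put
\[
g_i(c)=\min_{c'\in Z}\,[g(c')+D_i(c,c')].
\]
Then $g_i$ is nonincreasing in $i$, and $|g_i(c)-g_i(c')|\le D_i(c,c')$. Summing~\eqref{eq:holder} along a simple path gives $g-n\theta_{i+1}^2\le g_i\le g$. Moreover $g_i=g$ for all small $i$, and $g_i=\min g$ for all large $i$. Thus $g=\min g+\sum_ih_i$, where $h_i=g_i-g_{i+1}$ and only finitely many terms are nonzero.

The function $h_i$ takes values in $[0,n\theta_{i+2}^2]\subseteq[0,\theta_{i+3}^2]$. It satisfies $|h_i(c)-h_i(c')|\le2d(c,c')^2$, and $h_i(c)=h_i(c')$ if $d(c,c')\le\theta_{i+1}$. With~\eqref{eq:keep}, these facts give $|h_i(c)-h_i(c')|\le8d_i(c,c')^2$ for all $c,c'\in Z$. In particular, $h_i$ is well defined after the identifications. Lemma~\ref{lem:discrete}, rescaled, yields $f_i$ of the required order with $|f_i(x)-h_i(c)|\le8C_0\,d_i(x,c)^2$. Take $f=\min g+\sum_if_i$, summing over the nonzero $h_i$, and apply~\eqref{eq:sum}.
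\end{proof}

It remains to reduce the number of attributes, which we do by importance sampling.

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
We may assume $|Z|\ge2$. Let $N=\binom{|Z|}2$, and let $p_j$ be the average of $\rho_j(c,c')^2/d(c,c')^2$ over the $N$ pairs in $Z$. Draw a sequence $J$ of $m'=8N^2\le2n^4$ independent indices from $p$, and put
\[
d_J(x,y)^2=\frac1{m'}\sum_{j\in J}\frac{\rho_j(x,y)^2}{p_j}.
\]
Then $\E\,d_J(x,y)^2\le d(x,y)^2$, with equality for pairs in $Z$. For such a pair each summand is at most $Nd(c,c')^2$, so $d_J(c,c')^2$ has variance at most $Nd(c,c')^4/m'$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all pairs in $Z$ satisfy $d_J^2\ge d^2/2$.

On this event $g/2$ satisfies~\eqref{eq:holder} for $d_J$. Lemma~\ref{lem:bands} gives a function $f_J$ of the sampled attributes, of the required order, with $|f_J(x)-g(c)|\le80C_0\,d_J(x,c)^2$. Let $f$ be the expectation of $f_J$ conditioned on the event. Averaging does not increase the order, and $|f(x)-g(c)|\le160C_0\,d(x,c)^2$.
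\end{proof}

\subsection{Inexact marginals}

Marginals that are estimated from samples agree only approximately. The accuracy required of each marginal does not depend on $m$.

\begin{prop}
Let $\Omega$ be finite with diameter $D$, and let $t=t_0(k)$. If all marginals of order $t$ of $P$ and $Q$ are within total variation distance $\zeta$, then
\[
\W^2(P,Q)\le C\bigl(\opt_k(P)+\opt_k(Q)\bigr)+(2k)^{O(t)}\,\zeta D^2 .
\]
\end{prop}
\begin{proof}
It suffices to bound $\E_Qf-\E_Pf$ in~\eqref{eq:dual}. Up to a constant factor, $f$ is an average of the functions $f_J$ above, each of order $t$ in at most $2n^4$ attributes. Fix a point $c$ of the set on which they interpolate. For a set $S$ of these attributes, let
\[
f_{J,S}(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f_J(x_{S'},c_{[m]\setminus S'}).
\]
Then $f_J=\sum_Sf_{J,S}$, and $f_{J,S}=0$ for $|S|>t$. For $S\ne\emptyset$ we have $|f_{J,S}|\le2^{|S|}\cdot80C_0\max_xd_J(x,c)^2$. Bounding each $\rho_j$ by the diameter of $\Omega_j$ shows that this maximum has conditional expectation at most $2D^2$. Hence $|\E_Qf-\E_Pf|=O\bigl((4n^4+1)^t\zeta D^2\bigr)$, where $n=2k$.
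\end{proof}

\section{Lower bounds}\label{sec:lower}

The hard instances are binary. \emph{Level} $y$ of $\{0,1\}^m$ is the set of points with exactly $y$ ones. We construct a signed measure that is invisible to marginals of order $t$ and lies almost entirely on levels $0$, $1$ and $2$.

\begin{lmm}\label{lem:dual}
Let $b\ge10$ and $t\ge1$ be integers, and let $m\ge bt^2$. There are signed measures $\mu,\nu$ on $\{0,1\}^m$, uniform on each level, under which every function of order $t$ has integral zero. Their level masses satisfy
\[
\mu_0=\tfrac12,\quad\mu_1\le-1,\quad\mu_2\ge\tfrac12,\quad\sum_{y>2}y\,|\mu_y|\le\frac6b,
\]
\[
\nu_0=1,\quad\nu_1\le-1,\quad\sum_{y>1}\sqrt y\,|\nu_y|\le\frac{3(1+\ln t)}{\sqrt b}.
\]
\end{lmm}
\begin{proof}
Let $y_i=bi^2$ for $1\le i\le t$, and let $V=\{0,1,2,y_1,\dots,y_t\}$. Put
\[
\mu_v=\frac{y_1\cdots y_t}{\prod_{u\in V\setminus\{v\}}(u-v)}\quad\text{for }v\in V,
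\]
and give all other levels mass zero. Define $\nu$ in the same way from $V\setminus\{2\}$. The average of a function of order $t$ over level $y$ is a polynomial in $y$ of degree at most $t$, as one checks on monomials. Both sequences of masses are multiples of divided differences on at least $t+2$ nodes, so they annihilate such polynomials.

The claims about levels $0,1,2$ can be read from the formula. For the other levels, use
\[
\prod_{l\le t,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le2 .
\]
It gives $|\mu_{y_i}|\le2/((y_i-1)(y_i-2))\le3/y_i^2$ and $|\nu_{y_i}|\le2/(y_i-1)\le3/y_i$. Summing over $i$ completes the proof.
\end{proof}

\begin{thm}\label{thm:lower}
Consider distributions on Boolean cubes, with Euclidean distance and arbitrary real centroids. Let a rule, possibly randomized, have access only to the marginals of order $t$.
\begin{itemize}
\item[(a)] If $k\ge100t^4$, its worst-case expected approximation ratio for $k$-means is at least $\lfloor\sqrt k/t^2\rfloor/192$.
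\item[(b)] If $k\ge10t^2$, there are $P_1\equiv_tP_2$ whose optimal $k$-means costs differ by a factor of at least $\lfloor k/t^2\rfloor/96$.
\item[(c)] If $k>10t^2$, its worst-case expected approximation ratio for the $k$-median objective $\E\,d(x,Z)$ is $\Omega\bigl(\sqrt k/(t\log(2t))\bigr)$.
\end{itemize}
\end{thm}
\begin{proof}
In each part the two measures have the same total mass, so we omit the normalization.

(a) Let $m$ be the largest integer with $1+m+\binom m2\le k$. Put $N=\binom m2$ and $b=\lfloor m/t^2\rfloor$. Then $m\ge\lfloor\sqrt k\rfloor$, so $b\ge\lfloor\sqrt k/t^2\rfloor\ge10$. Since $m\ge10$, we also have $k\le N+2m+1\le3N/2$. Let $\mu^+,\mu^-$ be the positive and negative parts of $\mu$. With one more binary attribute, define
\[
P_1=\mu^+\otimes\delta_0+\mu^-\otimes\delta_1,\qquad P_2=\mu^-\otimes\delta_0+\mu^+\otimes\delta_1,
\]
where $\delta_0,\delta_1$ are point masses. The difference is $\mu\otimes(\delta_0-\delta_1)$, so $P_1\equiv_tP_2$.

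Place centroids on levels $0$ and $2$ in the copy of $\mu^+$, and on level $1$ in the copy of $\mu^-$. This uses at most $k$ centroids, and a point of level $y>2$ pays at most $y$. Hence both optimal costs are at most $6/b$.

On the other hand, $P_1+P_2$ puts mass at least $1/(2N)$ on each of the $2N$ points of level $2$ in the two copies. These points are at mutual distance at least $1$. For any set $Z$ of $k$ centroids, at least $2N-k\ge N/2$ of them are at distance at least $1/2$ from $Z$. So $L(P_1,Z)+L(P_2,Z)\ge1/16$. The rule has the same output distribution on both inputs. On one of them its expected cost is at least $1/32$, which gives the ratio $b/192$.

(b) Take $m=k$, $b=\lfloor k/t^2\rfloor$, $P_1=\mu^+$ and $P_2=\mu^-$. Centroids on level $1$ give $\opt_k(P_2)\le6/b$. Any $k$ centroids leave at least half of level $2$ at distance at least $1/2$, so $\opt_k(P_1)\ge1/16$.

(c) Take $m=k-1$ and $b=\lfloor m/t^2\rfloor$, and form $P_1,P_2$ as in (a) from $\nu$. Centroids on level $0$ of one copy and level $1$ of the other have cost at most $3(1+\ln t)/\sqrt b$. The measure $P_1+P_2$ puts mass at least $1/m$ on each of the $2m$ points of level $1$. Any $k$ centroids leave $m-1$ of them at distance at least $1/2$. So the two costs sum to at least $1/4$.
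\end{proof}

Part (a) shows that Theorem~\ref{thm:main}, and hence Theorem~\ref{thm:stable}, fails for every constant when $t=o(k^{1/4})$. The instances come from small databases. Each is a weighted path join whose $j$-th table holds the bit $x_j$, together with the numbers of ones seen before and after reading it. These counts serve as join keys and are not features, and every table has $O(m)$ rows.

\section{Conclusion}

We have shown that marginals of order $k^{1/4}$, up to logarithmic factors, are necessary and sufficient for a constant-factor $k$-means clustering. They determine the joint distribution itself, in Wasserstein distance, up to a constant times its best quantization error with $k$ points. Several questions remain open. Mk-means is an exhaustive search, and we do not know whether its guarantee can be met in time polynomial in the size of the marginal tables. Our constant is very large, and the logarithmic factors have not been optimized. Below the threshold we have proved only the lower bound $\Omega(\sqrt k/t^2)$, and the exact growth of the best ratio in that range is not determined here.

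\end{document}
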